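# The Price of Eliminating Free Riders: Optimal Trade-offs between Density and Spectral Gap

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A dense subgraph may contain free riders, that is, parts that are dense on their own but barely attached to the rest. A large spectral gap excludes such parts. We ask how much density must be given up to obtain one. The classical argument keeps a $1-\varepsilon$ fraction of the density and yields gap $\Omega(\varepsilon^2/\log^2 n)$.

We determine the optimal trade-off when the members of a community may carry weights. For $1/n\le\varepsilon\le 1/2$, every $n$-node graph has a node weighting with at least $1-\varepsilon$ times the maximum density, spectral gap $\Omega(\varepsilon^2/\log n)$, and mixing time $O(\varepsilon^{-2}\log n\log\log n)$. For $\varepsilon\le1/160$, both bounds are optimal up to absolute constants on infinitely many graphs. The whole graph also decomposes fractionally into communities with this gap and mixing time, and single nodes, with a loss of at most an $\varepsilon$ fraction of its edge weight. A query biased algorithm samples the community of any query node in expected polynomial time.

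For ordinary subgraphs, we settle the trade-off at larger losses. If $C(\log n)^{-1/4}\le\delta\le1/2$, every simple graph has a subgraph with at least $n^{-\delta}$ times the maximum density and gap $\Omega(\delta)$. This improves the classical $\Omega(\delta^2)$ and is optimal.

## 1. INTRODUCTION

Local community detection asks for a good community around a query node, and density is the most basic measure of what is good. Wu, Jin, Li and Zhang [23] showed that density and several other goodness metrics suffer from the *free rider effect*: merging an unrelated dense region into a community does not hurt its score. For example, two equal cliques joined by one edge are denser than either clique alone.

Their remedy is to weight the nodes by random walk proximity to the query. They prove that this excludes a free rider when the walk decays quickly and a layer of low degree, low proximity nodes separates it from the target. In experiments, they detect free riders through *cohesiveness*, the minimum conductance of a cut inside the output.

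This leaves a basic question open. In an arbitrary graph, how cohesive can a community be made without losing its density, and what can node weighting achieve?

We measure cohesion by the spectral gap and the mixing time of the community. A gap of $\lambda$ implies cohesiveness at least $\lambda/2$, and it can be verified efficiently. The standard approach removes sparse cuts until none is left and then applies Cheeger's inequality [12, 21]. That last step loses a square. In this paper, we remove the loss in the settings of Table 1, and show that nothing more can be gained there.

**Table 1: Cohesion that can be guaranteed in every graph ($\rho^*$ is the maximum density)**

| Density | Measure | Classical bound (subgraphs) | This paper (tight) | Our output |
|---|---|---|---|---|
| $(1-\varepsilon)\rho^*$ | gap | $\Omega(\varepsilon^2/\log^2 n)$ | $\Theta(\varepsilon^2/\log n)$ | node weighting |
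| $(1-\varepsilon)\rho^*$ | mixing time | $O(\varepsilon^{-2}\log^3 n)$ | $\Theta(\varepsilon^{-2}\log n\log\log n)$ | node weighting |
| $n^{-\delta}\rho^*$ | gap | $\Omega(\delta^2)$ | $\Theta(\delta)$ | subgraph |

The guarantees in the first two rows hold for $1/n\le\varepsilon\le1/2$, and the matching examples need $\varepsilon\le1/160$. The third row concerns simple unweighted graphs and $C(\log n)^{-1/4}\le\delta\le1/2$.

The algorithm behind the first two rows is simple. While the current community mixes slowly, a spectral test or a random walk proximity vector splits it *softly* into two weightings, and the query node chooses one at random. Each split is paid for by the information it reveals about the query, and there are at most $\ln n$ units of information in total. The costs of soft splits add in squares, so we take a square root once at the end and not at every step.

The results have three limits. At density $(1-\varepsilon)\rho^*$, our communities are weighted, and we do not prove the same bounds for ordinary subgraphs. The third row is an existence theorem. The algorithm reads the whole graph, and its density guarantee is an average over query nodes.

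## 2. RELATED WORK

**Free riders and local clustering:** Later work reduces the free rider effect by minimizing the diameter [11] or by modifying modularity [14]. Random walk methods find or recognize a community that is assumed to have a sparse boundary [2, 24, 13]. We assume nothing about the graph.

**Dense expanders:** Every graph has an expanding subgraph of almost the same density [15, 20]. Maximizing $e(S)/|S|^{1+\delta}$ gives conductance $\Omega(\delta)$ [22], and hence gap $\Omega(\delta^2)$. Expander decompositions delete an $\varepsilon$ fraction of the edges and leave parts of conductance $\Omega(\varepsilon/\log n)$ and gap $\Omega(\varepsilon^2/\log^2n)$ [12, 21]. Bansal, Jambulapati and Saranurak [4] recently obtained conductance $\varepsilon/\log^{1+o(1)}n$ in polynomial time.

Hypercube-like graphs show that these conductance bounds are essentially optimal [17, 1]. Thus Cheeger's inequality cannot give a gap beyond order $1/\log^2 n$. We know of no better earlier bound on the gap, even with node weights.

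**Techniques:** Decomposing a measure by soft splits that are charged to entropy is due to Austin [3] and Eldan [9]; see also Chen and Eldan [7]. That Hellinger-type costs add in squares is used by Barak et al. [5]. The passage from log-Sobolev inequalities to mixing follows Diaconis and Saloff-Coste [8]. Section 7.2 uses the regularization of Erdős and Simonovits [10] and Moser's iteration [16].

## 3. THE PRICE OF COHESION

In this section, we define weighted communities and then prove the two impossibility results. Table 2 collects the notation.

**Table 2: Main symbols**

| Symbols | Definitions |
|---|---|
| $G(V,E)$; $w(u,v)$; $w(u)$ | undirected graph without loops; edge weight; degree |
| $e(S)$; $e(S,\overline S)$ | edge weight inside $S$; edge weight leaving $S$ |
| $\mathrm{vol}(S)$; $\rho^*$ | $\sum_{u\in S}w(u)$; maximum of $e(S)/\lvert S\rvert$ |
| $x$; $\lvert x\rvert$ | node weighting; $\sum_u x(u)$ |
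| $w_x(u,v)$; $w_x(u)$ | $w(u,v)\min\{x(u),x(v)\}$; $\sum_v w_x(u,v)$ |
| $m_x(u)$; $\mathrm{vol}(x)$ | mass $w(u)x(u)$; $\sum_u m_x(u)$ |
| $\mathcal E_x(g)$ | $\sum_{uv\in E}w_x(u,v)(g(u)-g(v))^2$ |

### 3.1 Goodness Metrics for Weighted Communities

**DEFINITION 1.** [Weighted Community] *A weighting is a nonzero function $x:V\to[0,1]$. It induces the graph $G[x]$ on the support of $x$, with edge weights $w_x(u,v)$. The total edge weight of $G[x]$ is $e(x)$, and its density is $\rho(x)=e(x)/|x|$.*

If $x$ is the indicator of $S$, these are the induced subgraph and its classic density. In general, $G[x]$ is the average of the subgraphs induced by the level sets of $x$. Hence $\rho(x)\le\rho^*$, and weights cannot inflate the density. In fact, $\rho(x)$ is the objective of Charikar's linear program [6].

**DEFINITION 2.** [Gap and Mixing Time] *Let $P$ be the random walk on $G[x]$, let $\pi$ be its stationary distribution, and let $W=(I+P)/2$. The gap $\lambda(x)$ is the second smallest eigenvalue of $I-P$. The mixing time $\tau(x)$ is the least $t$ such that $|W^t(u,v)/\pi(v)-1|\le1/2$ for all $u,v$.*

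Equivalently, $\lambda(x)$ is the minimum of $\mathcal E_x(g)/\min_c\sum_u w_x(u)(g(u)-c)^2$ over nonconstant $g$. If $G[x]$ is disconnected, we set $\lambda=0$ and $\tau=\infty$. The gap of an ordinary subgraph is defined in the same way.

### 3.2 Communities of Nearly Maximum Density

The following theorem says that no weighting can beat the first two rows of Table 1.

**THEOREM 1.** *Let $0<\varepsilon\le1/160$, $\ell=\lfloor1/(160\varepsilon)\rfloor$, and $D\ge\max\{32,\log_2\ell\}$. There is an edge-weighted graph with $n=D\ell2^D$ nodes in which every $x$ with $\rho(x)\ge(1-\varepsilon)\rho^*$ satisfies*
$$\lambda(x)\le\frac{32}{D\ell^2}=O\Big(\frac{\varepsilon^2}{\log n}\Big),\qquad \tau(x)\ge\frac{D\ell^2}{32}\ln\frac D2=\Omega\Big(\frac{\log n\log\log n}{\varepsilon^2}\Big).$$

**PROOF.** The nodes are the triples $(z,j,t)\in\{0,1\}^D\times[D]\times[\ell]$. Let $z^j$ be $z$ with bit $j$ flipped. Each hypercube edge $\{z,z^j\}$ gives a path of unit weight edges
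$$(z,j,1),\dots,(z,j,\ell),(z^j,j,\ell),\dots,(z^j,j,1),$$
which we say has direction $j$. For each $z$, the $D$ nodes $(z,j,1)$ form a clique with edge weights $1/(D-1)$. All degrees are 2, so $\rho^*=1$.

We may assume that $G[x]$ is connected and, by scaling, that $|x|=1$. Let $B=\sum_{uv\in E}w(u,v)|x(u)-x(v)|$. Since $e(x)=1-B/2$, we have $B\le2\varepsilon$.

First, we show that $x$ is almost invariant under the maps $\sigma_i(z,j,t)=(z^i,j,t)$. Let $y(z)$ be the mean of $x$ on the clique of $z$. The sum $\sum_j|x(z,j,1)-y(z)|$ is at most twice the contribution of that clique to $B$. The triangle inequality along the paths gives
$$\sum_{z,j,t}|x(z,j,t)-y(z)|\le2\ell B,\qquad\sum_{z,i}|y(z)-y(z^i)|\le4B.$$
Therefore $\sum_i\sum_v|x(v)-x(\sigma_iv)|\le 2D\cdot2\ell B+D\ell\cdot4B\le16D\ell\varepsilon$.

Let $k(v)=w_x(v)/2$. Then $k\le x$ and $\sum_v k(v)\ge1-\varepsilon$. Let $b_i$ be the sum of $\min\{k(v),k(\sigma_iv)\}$ over the nodes $v=(z,j,t)$ with $j\ne i$. The mean of $1-b_i$ over $i$ is at most
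$$\varepsilon+\tfrac12(16\ell\varepsilon+2\varepsilon)+1/D\le1/8.$$
So $b_i\ge1/2$ for at least $3D/4$ indices.

Next, we construct test functions. Let $g_i(z,j,t)=z_i$ for $j\ne i$. On each path of direction $i$, let $g_i$ interpolate linearly between the values of bit $i$ at the two ends. Each edge changes at most one $g_i$, by at most $1/\ell$. Thus $\sum_i\mathcal E_x(g_i)\le1/\ell^2$. It follows that some set $J$ of at least $D/2$ indices satisfies both $b_i\ge1/2$ and $\mathcal E_x(g_i)\le4/(D\ell^2)$.

For $g=\sum_{i\in J}a_ig_i$, we have $\mathcal E_x(g)\le4\|a\|^2/(D\ell^2)$. Consider the quadratic form $a^\top\Gamma a=\min_c\sum_vw_x(v)(g(v)-c)^2$. For every node $v$ counted in $b_i$, we have $|g(v)-g(\sigma_iv)|=|a_i|$. Pairing $v$ with $\sigma_iv$ gives $a^\top\Gamma a\ge b_ia_i^2/2\ge a_i^2/4$.

Hence $\Gamma$ is invertible and $(\Gamma^{-1})_{ii}\le4$. Taking the trace of $\Gamma^{-1}$ shows that at least half of the eigenvalues of $\Gamma$ are at least $1/8$. By the min-max principle, $I-P$ has at least $D/4$ nonzero eigenvalues that are at most $32/(D\ell^2)$.

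This bounds the gap. For $\tau=\tau(x)$, the trace of $W^\tau$ is at most $3/2$. So $(D/4)(1-16/(D\ell^2))^\tau\le1/2$, which gives the bound on $\tau$. □

### 3.3 Communities of Lower Density

The next theorem gives the limit for the third row.

**THEOREM 2.** *Let $0<\delta\le1/2$ and $D\ge1/\delta$. There is a simple graph on $n=2^D$ nodes in which every subgraph of density at least $n^{-\delta}\rho^*$ has gap at most $220\delta$.*

**PROOF.** Join two points of $\{0,1\}^D$ if their Hamming distance is $r=\lceil\delta D\rceil$. The degree is $\binom Dr\ge(D/r)^r$. Take a subgraph of the stated density with gap $\lambda>0$, and let $(Z,Z')$ be a uniformly random oriented edge of it. By convexity of $t\ln t$, the conditional entropy $\mathsf H(Z'|Z)$ is at least the logarithm of the average degree. Thus $\mathsf H(Z'|Z)\ge r\ln(D/r)-r$.

Let $r_i=\Pr[Z_i\ne Z_i']$ and $v_i=\mathrm{Var}(Z_i)$. Then $\sum_ir_i=r$ and $\lambda v_i\le r_i/2$. Each of the two ways to flip bit $i$ has probability $r_i/2$, and the binary entropy of $y$ is at most $y+y\ln(1/y)$. Therefore
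$$\mathsf H(Z_i'|Z_i)\le r_i+\frac{r_i}2\ln\frac{4v_i}{r_i^2}\le r_i+\frac{r_i}2\ln\frac2{\lambda r_i}.$$
By subadditivity and concavity, $\mathsf H(Z'|Z)\le r+\frac r2\ln\frac{2D}{\lambda r}$. Comparing the two bounds gives $\lambda\le2\exp(4)\,r/D\le220\delta$. □

## 4. NODE WEIGHTING

In this section, we first bound the cost of a soft split, and then show that slow mixing always provides a cheap one.

Let $G$ have at most $n$ nodes, where $n\ge3$, and no isolated node. Let $1/n\le\varepsilon\le1/2$. We use the parameters
$$\alpha=\frac{\varepsilon^2}{20\lceil\ln n\rceil},\qquad\eta=\frac\alpha n,\qquad\zeta=\frac{\alpha\eta}4,\qquad\gamma=\frac{\zeta^3}8 .$$
Each is at least $n^{-O(1)}$. In statements about running time, the input is rational.

### 4.1 Soft Splits

A function $s:V\to[0,1/2]$ splits $x$ into $xs$ and $x(1-s)$. Let $\bar s$ be the mean of $s$ with respect to $m_x$. Define
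$$\mathrm{Ent}_x(s)=\sum_um_x(u)s(u)\ln\frac{s(u)}{\bar s},\qquad\mathrm{Var}_x(g)=\min_c\sum_um_x(u)(g(u)-c)^2.$$
We have $\mathrm{Ent}_x(s)=\inf_{c>0}\sum_um_x(u)\,[s(u)\ln(s(u)/c)-s(u)+c]$, and each bracket is nonnegative. So both quantities are nonnegative, and neither increases when $m_x(u)$ is replaced by the smaller value $w_x(u)$.

**DEFINITION 3.** [Cheap Split] *The split $s$ is cheap for $x$ if $\mathcal E_x(\sqrt s)\le2\alpha\,\mathrm{Ent}_x(s)$ and $\mathrm{Ent}_x(s)\ge\gamma\,\mathrm{vol}(x)$.*

We track two potentials. Let $H(a,b)=ab/(a+b)$, with $H(0,0)=0$, and let
$$\Phi(x)=\sum_{uv\in E}w(u,v)H(x(u),x(v)),\qquad U(x)=\sum_um_x(u)\ln\frac{\mathrm{vol}(x)}{m_x(u)} .$$
The first is a smooth substitute for $e(x)$. The second measures the uncertainty about the query, and $0\le U(x)\le\mathrm{vol}(x)\ln n$.

**LEMMA 1.** *For every $s:V\to[0,1/2]$,*
$$\Phi(x)-\Phi(xs)-\Phi(x(1-s))\le2\,\mathcal E_x(\sqrt s),$$
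$$U(x)-U(xs)-U(x(1-s))\ge\mathrm{Ent}_x(s).$$

**PROOF.** Expanding the logarithms shows that the second difference equals $\mathrm{Ent}_x(s)+\mathrm{Ent}_x(1-s)$.

For the first, fix an edge with $a=x(u)>0$ and $b=x(v)>0$. Write $H=H(a,b)$ and $z=b/(a+b)$. Then $az=b(1-z)=H$ and $az^2+b(1-z)^2=H$. For $p,r\ge0$, not both zero,
$$apz^2+br(1-z)^2-H(ap,br)=\frac{H^2(p-r)^2}{ap+br}\le H\cdot(\sqrt p-\sqrt r)^2 .$$
The inequality uses $(ap+br)(1/a+1/b)\ge(\sqrt p+\sqrt r)^2$. If $p=r=0$, both ends vanish.

Add this bound for $(p,r)=(s(u),s(v))$ and for $(p,r)=(1-s(u),1-s(v))$. The left sides sum to the loss on this edge. Since $s\le1/2$, the second right side is at most the first. Finally, $H\le\min\{a,b\}$. □

### 4.2 Finding a Split by Random Walk

The following lemma says that a community without very light nodes is either cohesive or has a cheap split. Let
$$T=\Big\lceil\frac2\alpha\ln\Big(3\ln\frac1\zeta\Big)\Big\rceil=O(\varepsilon^{-2}\log n\log\log n).$$

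**LEMMA 2.** *Suppose that the support of $x$ has at least two nodes, each with $m_x(u)\ge\eta\,\mathrm{vol}(x)$. In deterministic polynomial time, we can either find a cheap split with $O(\log n)$ bits per entry, or certify that $\tau(x)\le2T$ and*
$$\mathcal E_x(g)\ge\tfrac\alpha2\,\mathrm{Var}_x(g)\quad\text{for all }g. \tag{1}$$

**PROOF.** We show that if the certification fails, then one of polynomially many explicit candidates $s$ satisfies
$$\mathcal E_x(\sqrt s)\le\alpha\,\mathrm{Ent}_x(s),\qquad\mathrm{Ent}_x(s)\ge2\gamma\,\mathrm{vol}(x). \tag{2}$$
This is Definition 3 with a factor 2 to spare. After division by $\mathrm{vol}(x)$, both the energy and the entropy are $O(1)$-Lipschitz functions of $\sqrt s$ in the maximum norm. So it suffices to round and test the candidates to precision $n^{-O(1)}$.

*Spectral test.* Condition (1) says that a rational matrix is positive semidefinite. Gaussian elimination either verifies it or finds a violating $g$. Normalize $g$ to have $m_x$-mean zero and maximum absolute value 1 on the support. Let $s=(2+g)/6$, which lies in $[1/6,1/2]$ on the support.

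Then $\mathcal E_x(\sqrt s)\le\mathcal E_x(g)/24$. Since $(1+y)\ln(1+y)\ge y+y^2/3$ for $|y|\le1/2$, we have
$$\mathrm{Ent}_x(s)\ge\mathrm{Var}_x(g)/36\ge\eta\,\mathrm{vol}(x)/36 .$$
These bounds give (2).

*Proximity test.* Now suppose that (1) holds. Applying it to the indicator of a node gives $w_x(u)\ge\zeta\,\mathrm{vol}(x)$. Hence $\pi(u)\ge\zeta$ for all $u$ in the support, and $2e(x)\ge\zeta\,\mathrm{vol}(x)$.

For each start node $u$, let $h_t(v)=W^t(u,v)/\pi(v)$ and $N_t=\mathbb E_\pi h_t^2$. Note that $\mathbb E_\pi h_t=1$, $h_t\le1/\zeta$, and $N_0\le1/\zeta$.

Suppose that $N_T\le3/2$ for every start node. By reversibility, $W^{2T}(u,v)/\pi(v)-1$ is the $\pi$-inner product of the functions $h_T-1$ for $u$ and for $v$. Cauchy–Schwarz then gives $\tau(x)\le2T$.

Otherwise, fix a start node with $N_T>3/2$. Let $F_t=\mathcal E_x(h_t)/(2e(x))=\langle h_t,(I-P)h_t\rangle_\pi$. Since $h_{t+1}=Wh_t$ and $W^2\preceq W$, we have $N_{t+1}\le N_t-F_t/2$.

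If $F_t\ge\alpha N_t\ln N_t$ held for all $t<T$, we would get $\ln N_T\le(1-\alpha/2)^T\ln(1/\zeta)\le1/3$, a contradiction. So some $t<T$ has $F_t<\alpha N_t\ln N_t$ and $N_t>3/2$.

Write $h=h_t$ and $N=N_t$. Under the distribution $\pi h^2/N$, the mean of $1/h$ is $1/N$. Jensen's inequality gives
$$\mathbb E_\pi[h^2\ln(h^2/N)]\ge N\ln N .$$
Take $s=h^2/(2\|h\|_\infty^2)$. Since $m_x(v)\ge w_x(v)=2e(x)\pi(v)$,
$$\mathrm{Ent}_x(s)\ge\frac{e(x)N\ln N}{\|h\|_\infty^2},\qquad\mathcal E_x(\sqrt s)=\frac{e(x)F_t}{\|h\|_\infty^2}.$$
The first fraction is at least $\zeta^3\mathrm{vol}(x)/4$. Thus (2) holds. □

## 5. OUR PROBLEM FORMULATION

A returned community should belong to its query. It should not be a distant dense region to which the query has been attached. We enforce this through a version of the consistency criterion used in [23].

**PROBLEM 1.** [Consistent Cohesive Communities] *Find a countable family $X$ of weightings with $\sum_{x\in X}x(u)=1$ for every node $u$, such that each $G[x]$ is cohesive and $\sum_{x\in X}e(x)$ is large. Given a query $q$, return $x\in X$ with probability $x(q)$.*

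Suppose that $q$ is uniform in $V$. Given the output $x$, the query is distributed in proportion to $x$, so it is a typical member. The expected density of the output is $\sum_xe(x)/|V|$, and every family has $\sum_xe(x)\le e(V)$.

Our main theorem comes within a factor $1-\varepsilon$ of this limit.

**THEOREM 3.** *Let $G$ be an edge-weighted graph with at most $n$ nodes, where $n\ge3$, and no isolated node. Let $1/n\le\varepsilon\le1/2$. There is a family $X$ as in Problem 1 such that:*

*1) $\sum_{x\in X}e(x)\ge(1-\varepsilon)e(V)$;*

*2) every $x\in X$ is supported on a single node, or satisfies*
$$\lambda(x)\ge\frac{\varepsilon^2}{40\lceil\ln n\rceil},\qquad\tau(x)=O\Big(\frac{\log n\log\log n}{\varepsilon^2}\Big);$$

*3) for every nonempty $S\subseteq V$, if $q$ is drawn from $S$ in proportion to degree, the expected fraction of the output's volume that lies outside $S$ is at most*
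$$\frac{40\lceil\ln n\rceil}{\varepsilon^2}\cdot\frac{e(S,\overline S)}{\mathrm{vol}(S)};$$

*4) for every query $q$, the output can be sampled in expected polynomial time.*

Since $e(x)\le\mathrm{vol}(x)/2$, part 1 implies that the single nodes carry at most an $\varepsilon$ fraction of the volume. Part 3 bounds the free riders of all well separated sets at once, however dense their surroundings are.

Part 2 cannot be improved by more than a constant factor. In the graph of Theorem 1, part 1 forces some member of $X$ to have density at least $(1-\varepsilon)\rho^*$.

## 6. ALGORITHM

Algorithm 1 alternates between pruning light nodes and taking cheap splits.

> **Algorithm 1: Query biased splitting**
>
> **Input:** graph $G$, query node $q$, parameter $\varepsilon$
>
> 1. Set $x\leftarrow\mathbf 1$.
> 2. If the support of $x$ is one node, **return** $x$.
> 3. Let $K=\{u:0<m_x(u)<\eta\,\mathrm{vol}(x)\}$. If $q\in K$, **return** the restriction of $x$ to $q$.
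> 4. If $K\ne\emptyset$, set $x$ to zero on $K$ and go to line 2.
> 5. Apply Lemma 2. If it gives a certificate, **return** $x$.
> 6. Let $s$ be the cheap split. With probability $s(q)$, set $x\leftarrow xs$. Otherwise set $x\leftarrow x(1-s)$. Go to line 2.

**PROOF OF THEOREM 3.** The possible states form a tree that does not depend on $q$. A *split state* has children $xs$ and $x(1-s)$. A *pruning state* has one child for each node of $K$, and one child for the rest of its support. That rest is nonempty because $\eta<1/n$.

Each state is the sum of its children. By induction, the algorithm reaches a state $x$ with probability $x(q)$. Let $X$ be the family of leaves.

*Termination and running time.* Pruning does not increase the total of $U$. Telescoping Lemma 1 over finite truncations of the tree gives
$$\gamma\sum_{\text{split states}}\mathrm{vol}(x)\le\sum_{\text{split states}}\mathrm{Ent}_x(s)\le\mathrm{vol}(V)\ln n. \tag{3}$$
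Next, consider $\mathrm{vol}(x)$ times the size of the support of $x$. A split does not increase the total of this quantity, and pruning decreases it by at least $|K|\mathrm{vol}(x)$. Thus
$$\sum_{\text{pruning states}}|K|\,\mathrm{vol}(x)\le n\,\mathrm{vol}(V). \tag{4}$$
So the internal states have finite total volume. The volume of those at depth $j$ tends to zero, and hence $\sum_{x\in X}x=\mathbf 1$.

If $w(q)<\eta\,\mathrm{vol}(V)$, the algorithm stops at once. Otherwise, since $x(q)\le\mathrm{vol}(x)/w(q)$, the expected number of internal states visited is at most $\eta^{-1}(n+\gamma^{-1}\ln n)$.

The same argument applies to the subtree below any state. The number of steps therefore has a geometric tail on a polynomial scale. Each step adds $O(\log n)$ bits to each entry of $x$. This proves part 4.

*Density.* A cheap split decreases the total of $\Phi$ by at most $4\alpha\,\mathrm{Ent}_x(s)$. Pruning decreases it by at most $\sum_{u\in K}m_x(u)\le\eta|K|\mathrm{vol}(x)$. Let $Y$ be the set of leaves of the tree truncated at any finite depth. By (3) and (4),
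$$\Phi(\mathbf 1)-\sum_{x\in Y}\Phi(x)\le(4\alpha\ln n+\alpha)\mathrm{vol}(V)\le\tfrac12\varepsilon^2e(V).$$
Now use $\sum_{x\in Y}x=\mathbf 1$ and the identity $H(a,b)=\frac{a+b}4-\frac{(a-b)^2}{4(a+b)}$. With $0/0=0$, we obtain
$$\sum_{x\in Y}\sum_{uv\in E}w(u,v)\frac{(x(u)-x(v))^2}{x(u)+x(v)}\le2\varepsilon^2e(V).$$
The corresponding sum of $w(u,v)(x(u)+x(v))$ is $2e(V)$. By Cauchy–Schwarz,
$$\sum_{x\in Y}\sum_{uv\in E}w(u,v)|x(u)-x(v)|\le2\varepsilon\,e(V).$$
Since $\min\{a,b\}=(a+b-|a-b|)/2$, this gives $\sum_{x\in Y}e(x)\ge(1-\varepsilon)e(V)$. The contribution of the unfinished states tends to zero with the depth. This proves part 1.

*Cohesion.* Every leaf with at least two nodes has the certificate of Lemma 2. As $m_x(u)\ge w_x(u)$, inequality (1) gives $\lambda(x)\ge\alpha/2$. This proves part 2.

*Free riders.* A query drawn from $S$ returns $x$ with probability $m_x(S)/\mathrm{vol}(S)$. Inequality (1) holds trivially for single nodes, so it holds for every leaf. Therefore
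$$\sum_{x\in X}\frac{m_x(S)\,m_x(\overline S)}{\mathrm{vol}(x)}=\sum_{x\in X}\mathrm{Var}_x(\mathbf 1_S)\le\frac2\alpha\sum_{x\in X}\mathcal E_x(\mathbf 1_S)\le\frac2\alpha\,e(S,\overline S).$$
Dividing by $\mathrm{vol}(S)$ proves part 3. □

## 7. PROBLEM VARIANTS

In this section, we consider two variants: finding one community of nearly maximum density, and finding a community without node weights.

### 7.1 Finding a Nearly Densest Community

**THEOREM 4.** *Let $G$ be an edge-weighted graph with $n\ge3$ nodes and at least one edge, and let $1/n\le\varepsilon\le1/2$. In expected polynomial time, we can find a weighting $x$ with $\rho(x)\ge(1-\varepsilon)\rho^*$, $\lambda(x)=\Omega(\varepsilon^2/\log n)$, and $\tau(x)=O(\varepsilon^{-2}\log n\log\log n)$.*

**PROOF.** Compute a densest subgraph [6]. Run Algorithm 1 on it from a uniformly random query, with parameters $2n$ and $\varepsilon/2$. The output has expected density at least $(1-\varepsilon/2)\rho^*$, and its density never exceeds $\rho^*$. By Markov's inequality, the density is at least $(1-\varepsilon)\rho^*$ with probability at least $1/2$. Such an output is not a single node, so part 2 of Theorem 3 applies. Repeat until this happens. □

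### 7.2 Finding an Unweighted Community

A weighting can be turned into a subgraph by sampling edges, provided that its values lie in a narrow range. We obtain such a weighting from a variational problem. For the sampling, we use the following consequence of Oliveira's theorem [18].

**LEMMA 3.** *There is an absolute constant $C_0$ with the following property. Let a random graph on at most $n$ nodes have independent edges and minimum expected degree $\Delta\ge C_0\ln n$. With probability at least $3/4$, its normalized Laplacian is within $C_0\sqrt{(\ln n)/\Delta}$, in operator norm, of the normalized Laplacian of the expected weighted graph.*

**THEOREM 5.** *There is an absolute constant $C$ such that, for $C(\ln n)^{-1/4}\le\delta\le1/2$, every simple unweighted graph with $n$ nodes and at least one edge has a subgraph, not necessarily induced, with density at least $n^{-\delta}\rho^*$ and gap $\Omega(\delta)$.*

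**PROOF.** Let $L=\ln n$. We obtain density $n^{-O(\delta)}\rho^*$ and gap $\Omega(\delta)$ for $L^{-1/4}\le\delta\le1$. The theorem follows by rescaling $\delta$.

*Step 1: a subgraph whose small sets are sparse.* Pass to a bipartite subgraph of density at least $\rho^*/2$. In it, choose $S$ to maximize $e(S)/|S|^{1+\delta}$. Let $k=|S|$ and $d=e(S)/k$. Then $d\ge n^{-\delta}\rho^*/2$, and
$$e(S')\le dk\,(|S'|/k)^{1+\delta}\quad\text{for all }S'\subseteq S. \tag{5}$$

Let $R=4^{1+1/\delta}$, and let $B$ be the set of nodes with degree above $Rd$ in $S$. Then $|B|\le2k/R$. If $B\neq\emptyset$, divide $S\setminus B$ into at most $k/|B|$ parts of size at most $|B|$. Apply (5) to the union of $B$ with each part. This shows that at most $2dk(2|B|/k)^\delta\le dk/2$ edges touch $B$. Delete these edges.

Let $A$ be the remaining adjacency matrix, divided by $d$. Expectations, inner products and norms now refer to the uniform distribution on $S$. We have $\langle\mathbf 1,A\mathbf 1\rangle\ge1$ and $A\mathbf 1\le R$.

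Consider two sets $S_1,S_2$ of measures $a\le b$. The degree bound and (5) give
$$\langle\mathbf 1_{S_1},A\mathbf 1_{S_2}\rangle\le\min\{Ra,\,8b^{1+\delta}\}\le R(ab)^\theta,\qquad\theta=\frac{1+\delta}{2+\delta}.$$
Define $p$ by $1/p=1/2+\delta/12$, and let $p'$ be its conjugate exponent. Then $p\theta\ge1+\delta/7$. For $f\ge0$ with $\|f\|_p=1$, Markov's inequality gives $\int_0^\infty\Pr[f>t]^\theta\,dt\le8/\delta$. Writing two functions as integrals of their level sets and using duality, we get
$$\|Af\|_{p'}\le R_1\|f\|_p,\qquad R_1=64R/\delta^2.$$

For $r\ge1$, Jensen's inequality gives $(Af)^r\le R^{r-1}A(f^r)$. Apply the last bound to $f^r$. Since $p'/p\ge\exp(\delta/3)$, we obtain
$$\|Af\|_{t\exp(\delta/3)}\le R_1\|f\|_t\quad\text{for all }f\ge0\text{ and }t\ge p. \tag{6}$$

*Step 2: weights with a large gap.* Define $\beta=\Theta(\delta)$ by $1-\beta=\exp(-\delta/15)$. Let $\psi(t)=\max\{t,1\}^{1-\beta}$ and $\Psi(t)=\int_0^t\psi$. Choose $f\ge0$ to maximize $\langle f,Af\rangle$ subject to $\mathbb E\,\Psi(f)\le1$.

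The function $\mathbf 1$ is feasible, so the maximum is at least 1, and the constraint is tight. There is a multiplier $\Lambda$ such that
$$Af=\Lambda\,\psi(f)\quad\text{on the support of }f. \tag{7}$$
Since $\psi(t)/t$ is nonincreasing, $t\psi(t)\le2\Psi(t)$. Thus $\mathbb E f^{2-\beta}\le\mathbb E[f\psi(f)]\le2$, and (7) gives $\Lambda\ge1/2$.

Let $g$ satisfy $\mathbb E[f\psi(f)g]=0$, and put $Q=\mathbb E[f\psi(f)g^2]$. Consider $f_t=f\cdot(1+tg)(1-ct^2)$. Both one-sided derivatives of $\psi$ at any $a>0$ are at most $(1-\beta)\psi(a)/a$. So, as $t\to0$,
$$\mathbb E\,\Psi(f_t)\le1+t^2\Big(\tfrac{1-\beta}2Q-c\,\mathbb E[f\psi(f)]\Big)+o(t^2),$$
$$\langle f_t,Af_t\rangle=\langle f,Af\rangle+t^2\Big(\langle fg,A(fg)\rangle-2c\Lambda\,\mathbb E[f\psi(f)]\Big)+o(t^2).$$
Whenever $c$ makes the first bracket negative, $f_t$ is feasible for small $t$, so the second bracket is nonpositive. Letting $c$ decrease to the critical value gives
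$$\langle fg,A(fg)\rangle\le(1-\beta)\Lambda Q. \tag{8}$$
Give each remaining edge $uv$ the weight $f(u)f(v)$. By (7), the weighted degrees are $d\Lambda f\psi(f)$. Inequality (8) says that this weighted graph, on the support of $f$, has gap at least $\beta$.

Among all maximizers, take one with the fewest values in the open interval $(0,1)$. Suppose that two nodes with such values are nonadjacent. As in the argument of Motzkin and Straus [19], move weight from one to the other until a value reaches 0 or 1. The constraint is unchanged because $\Psi$ is linear on $[0,1]$. The objective is unchanged because $Af=\Lambda$ at both nodes. This is a contradiction. Since the graph is bipartite, at most two nodes have values in $(0,1)$.

*Step 3: the weights are bounded.* By (7), $f^{1-\beta}\le2Af$ everywhere. Let $t_j=p\exp(4j\delta/15)$ and $a_j=\ln\|f\|_{t_j}$. Since $p\le2-\beta$, we have $a_0\le\ln2$. Inequality (6) gives
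$$(1-\beta)a_{j+1}\le a_j+\ln(2R_1).$$
By induction,
$$a_j+\frac{\ln(2R_1)}\beta\le\exp(j\delta/15)\Big(\ln2+\frac{\ln(2R_1)}\beta\Big).$$
Take the first $j$ with $\exp(4j\delta/15)\ge L$. Then $\exp(j\delta/15)\le2L^{1/4}$. Also, $M=\max f$ satisfies $M\le k^{1/t_j}\|f\|_{t_j}\le3\|f\|_{t_j}$. Since $\ln R_1=O(1/\delta)$,
$$\ln M=O(L^{1/4}/\delta^2)=O(\delta L).$$

*Step 4: sampling.* We may assume that $d\ge n^{C_1\delta}$ for a large absolute constant $C_1$. Otherwise $\rho^*=n^{O(\delta)}$, and a single edge is a valid answer.

By (7), the values of $f$ on the neighbors of any support node sum to at least $d/2$. Delete the at most two nodes with values in $(0,1)$. Every other weighted degree keeps at least a $1-4/d$ fraction of its value. Restricting (8) to functions that vanish on the deleted nodes shows that the second largest eigenvalue of the new walk is at most $(1-\beta)/(1-4/d)\le1-\beta/2$.

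All remaining nodes of the support have $1\le f\le M$. Keep each edge between them independently with probability $f(u)f(v)/M^2$. Every expected degree is at least $d/(4M^2)$. For large $C_1$, this exceeds any prescribed constant multiple of $L/\delta^2$.

By Lemma 3, the sample has gap at least $\beta/4$ with probability at least $3/4$. By the Chernoff bound, all its degrees are at least half their expectations with probability at least $3/4$. When both events occur, the sample has gap $\Omega(\delta)$ and density at least $d/(16M^2)\ge n^{-O(\delta)}\rho^*$. □

## 8. CONCLUSIONS

Node weighting was proposed in [23] as a way to reduce the free rider effect. We have determined, up to constant factors, the spectral gap and the mixing time that it can guarantee in an arbitrary graph at nearly maximum density. A consistent query biased algorithm attains both in expected polynomial time. For ordinary subgraphs, the optimal gap at density $n^{-\delta}\rho^*$ is $\Theta(\delta)$ in the range of Theorem 5.

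The main remaining question concerns ordinary subgraphs that keep a constant fraction of the density. There, the best guaranteed gap still lies between order $1/\log^2n$ and order $1/\log n$.
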